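# Reshuffling Lowers the Number of Measurements Needed by Kaczmarz Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaczmarz-based iterative hard thresholding (KZIHT) seeks an $s$-sparse vector in $\mathbb R^N$ by alternating a Kaczmarz sweep over $m$ measurements with hard thresholding. The known guarantees are the same whether the rows are reshuffled in every epoch or kept in one order. We show that for Gaussian measurements this choice decides whether the method works. Suppose that $s^4e^{C\sqrt{\ln N}}\le m\le\sqrt N/\ln^4N$. With a fixed row order and any given step size, KZIHT fails to converge globally with high probability. With random reshuffling and step size $\sqrt{N\ln N/(2m)}$, it converges linearly to every $s$-sparse signal from every sparse starting point, halving the error in polynomially many epochs. For $s=N^{o(1)}$, reshuffling therefore succeeds with $N^{o(1)}$ measurements, while a fixed order still fails with $N^{1/2-o(1)}$.

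## 1. Introduction

The Kaczmarz method solves a linear system by correcting one equation at a time, and random row selection gives it a simple linear rate [1]. Iterative hard thresholding (IHT) solves sparse underdetermined systems by following each gradient step with a projection onto sparse vectors [2]. Zhang et al. [3] combined the two by using a Kaczmarz sweep as the gradient step. The resulting method is called KZIHT.

Jeong and Needell [4] gave the first analysis of this method. For subsampled bounded orthonormal systems, they showed that a sweep with step size $\gamma=N/m$ is exactly an IHT gradient step. For sub-Gaussian rows they analyzed a modified method, KZPT, which uses a very small $\gamma$ and then multiplies the displacement of the sweep by a factor larger than $N^{3/2}$. Their results do not cover KZIHT itself with Gaussian rows. Moreover, both theorems hold for every permutation of the rows, so reshuffling plays no role in them. This suggests a question: *can reshuffling change which problems KZIHT is able to solve?*

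In this paper we show that it can. Over a wide range of $m$, no choice of step size makes KZIHT with a fixed order globally convergent (Theorem 4). Over the same range, KZIHT with reshuffling and one explicit step size converges globally and linearly (Theorem 5). To our knowledge, this is the first convergence guarantee for unmodified KZIHT with Gaussian measurements, and the first separation of the two sampling schemes by the number of measurements needed for sparse recovery.

The mechanism is as follows. Put $\theta=\gamma^2m/N$. A sweep moves the iterate a fraction of about $\gamma m/N$ toward the signal and adds a perturbation whose energy grows like $e^\theta$. With a fixed order, the same perturbation matrix acts in every epoch. It either locks a wrong coordinate into the support or makes the signal unstable. Under reshuffling, only a part of energy $e^{O(\sqrt\theta)}$ survives averaging over the order. The rest behaves like fresh Gaussian noise, although the matrix never changes. For $\theta=\frac12\ln N$, this noise is strong enough to expel wrong coordinates and weak enough to leave the correct ones in place.

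### 1.1. Organization

Section 2 describes the algorithm and the model. Section 3 begins with three lemmas about a single sweep, and then treats a fixed order and reshuffling. Section 4 proves the proposition on reshuffled sweeps that underlies the main theorem. Section 5 discusses other related work, and Section 6 concludes.

### 1.2. Notation

The operator $T_s$ keeps $s$ entries of largest magnitude and sets the others to zero, with ties broken by any rule. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest magnitude of an entry. The standard basis vectors are $e_i$, the indicator vector of $S$ is $1_S$, and $X_{SS}$ is a principal submatrix. For an $N\times N$ matrix $X$, set $\nu(X)=\|X\|_F/N$.

Throughout, $\ell=\ln N$ and $N$ is large. The letters $c,C$ denote positive absolute constants that may change between lines. A quantity is *negligible* if it is at most $e^{-c\ell^2}$.

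We use the Bernstein, Azuma and Hanson–Wright inequalities and standard net bounds (see [5]), together with the following facts.

* If $O$ is Haar distributed on $SO(N)$ and $H$ is $L$-Lipschitz for $\|\cdot\|_F$, then [6]
$$\mathbb P(|H(O)-\mathbb EH|>u)\le2e^{-cNu^2/L^2}.\tag{1.1}$$
* Martingale differences satisfy Burkholder's inequality [7]: for $p\ge2$,
$$\Big\|\sum_i\Delta_i\Big\|_{L^p}\le p\Big(\sum_i\|\Delta_i\|_{L^p}^2\Big)^{1/2}.\tag{1.2}$$

## 2. Kaczmarz-based hard thresholding

Let $x\in\mathbb R^N$ be $s$-sparse and let $b=Ax$, where $A$ has rows $a_1^T,\dots,a_m^T$.

> **Algorithm 1 (KZIHT).**
> **Inputs:** $A$, $b$, $s$, a step size $\gamma>0$, and permutations $\tau_0,\tau_1,\dots$ of $\{1,\dots,m\}$.
> **Initialize:** an $s$-sparse vector $x^0$ (in [4], $x^0=0$).
> **For** $k=0,1,\dots$:
> 1. Set $z=x^k$.
> 2. For $i=\tau_k(1),\dots,\tau_k(m)$, replace $z$ by $z+\gamma\,\dfrac{b_i-\langle a_i,z\rangle}{\|a_i\|^2}\,a_i$.
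> 3. Set $x^{k+1}=T_s(z)$.

A *fixed order* means that all $\tau_k$ equal one permutation independent of $A$. This covers both cyclic sweeps and shuffling once. *Reshuffling* means that the $\tau_k$ are independent and uniform.

The iterates do not change when an equation is rescaled. We therefore model Gaussian measurements by independent rows, uniform on the sphere of radius $\sqrt N$. We always assume
$$s^4e^{C_0\sqrt\ell}\le m\le\sqrt N/\ell^4,\tag{2.1}$$
where $C_0$ is a sufficiently large absolute constant. Define
$$M_\tau=\Big(I-\frac\gamma Na_{\tau(m)}a_{\tau(m)}^T\Big)\cdots\Big(I-\frac\gamma Na_{\tau(1)}a_{\tau(1)}^T\Big),\qquad F_\tau=I-M_\tau .$$
One epoch then reads
$$x^{k+1}=T_s\big(x^k-F_{\tau_k}(x^k-x)\big).$$
The symbols $\mathbb P_\tau$ and $\mathbb E_\tau$ refer to a uniform permutation with $A$ held fixed. We put $\bar F=\mathbb E_\tau F_\tau$, $\bar M=I-\bar F$, and
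$$t=\frac{\gamma m}N,\qquad\rho=\frac{\gamma(\gamma-2)}N,\qquad\gamma_*=\sqrt{\frac{N\ell}{2m}},\qquad\sigma=N^{-1/4}.$$
By (2.1), we have $s\le N^{1/8}$, and
$$\gamma\le\gamma_*\quad\Longrightarrow\quad t\le\sigma\ell^{-3/2}\ \text{ and }\ t\sqrt m\le\ell^{-3}.\tag{2.2}$$

## 3. Convergence of KZIHT with and without reshuffling

We start with the structure of one sweep. Let $\mathcal A$ be the event $\|AA^T-NI\|_F\le N/\ell$. Since $\mathbb E\|AA^T-NI\|_F^2\le m^2N$, it has probability $1-o(1)$.

**Lemma 1.** *On $\mathcal A$, for every $\gamma$ and $\tau$, the matrix $F=F_\tau$ satisfies*
$$\nu(F)\ge\frac t{2\sqrt m},\qquad\|F+F^T\|_F\ge\|F\|_F,\qquad\Big|\frac{\operatorname{tr}F}N-t\Big|\le\frac{2\nu(F)}\ell .$$
*The last inequality also holds for $\bar F$.*

*Proof.* Label the rows in the order $\tau$. Let $v_0=v$, $r_j=\langle a_j,v_{j-1}\rangle$ and $v_j=v_{j-1}-\frac\gamma Nr_ja_j$. Then
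$$r_j=\langle a_j,v\rangle-\frac\gamma N\sum_{i<j}\langle a_j,a_i\rangle r_i .$$
Hence $r=QAv$ for a unit lower triangular matrix $Q$, which gives the classical formula [8]
$$Fv=\frac\gamma NA^Tr,\qquad F=\frac\gamma NA^TQA.\tag{3.1}$$
On $\mathcal A$, we have $\|A^TXA\|_F=(1+o(1))N\|X\|_F$ uniformly in $X$. The first two claims thus follow from $\|Q\|_F\ge\sqrt m$ and $\|Q+Q^T\|_F\ge\sqrt2\|Q\|_F$. Finally,
$$|\operatorname{tr}F-\gamma m|=\frac\gamma N\big|\operatorname{tr}\big(Q(AA^T-NI)\big)\big|\le\gamma\|Q\|_F/\ell\le2\|F\|_F/\ell .$$
This step uses only that $Q$ has unit diagonal, which is preserved by relabeling and averaging. ∎

Let $O$ be Haar distributed on $SO(N)$ and independent of $A$. Then $AO$ has the same law as $A$. Replacing $A$ by $AO$ turns $F_\tau$ into $O^TF_\tau O$ and preserves $\mathcal A$. We may therefore condition on $A$ and apply the next lemma. Call $X\ne0$ *balanced* if $\|X+X^T\|_F\ge\|X\|_F$ and $|\operatorname{tr}X|\le2\|X\|_F$.

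**Lemma 2.** *Fix a matrix $X$ and unit vectors $v,w$. Put $Y=O^TXO$ and $\nu=\nu(X)$.*

*(a) For $1\le u\le\ell^2$, with probability at least $1-Ce^{-u}$,*
$$\big|\langle w,Yv\rangle-\langle w,v\rangle\operatorname{tr}X/N\big|\le C\big(\sqrt u\,\nu+u\|X\|/N\big).$$

*(b) If $X$ is balanced, then $\mathbb E|\langle w,Yv\rangle|\ge c\nu$.*

*(c) Let $X$ be balanced with $\|X\|\le\|X\|_F/\ell$, and fix a constant $B\ge1$. If $\|y\|\le B\nu\sqrt\ell$, then*
$$\mathbb P\big(\|Yv-y\|_\infty\le4\nu\sqrt\ell\big)\ge N^{-CB^2}.$$

*Proof.* Normalize $\nu=1$. Write $Ov=g/\|g\|$ with $g$ standard Gaussian, and put $X_0=X-(\operatorname{tr}X/N)I$. By invariance under the rotations fixing $v$, the vector $Yv$ has the law of $\alpha v+\alpha'g'/\|g'\|$, where $g'$ is an independent standard Gaussian vector in $v^\perp$ and
$$\alpha=\frac{\operatorname{tr}X}N+\frac{g^TX_0g}{\|g\|^2},\qquad\alpha'=\Big(\frac{\|Xg\|^2}{\|g\|^2}-\alpha^2\Big)^{1/2}.$$

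(a) Apply Hanson–Wright to $g^TX_0g$. With probability at least $1-Ce^{-u}$ we also have $\|g\|^2,\|g'\|^2\ge N/2$, $\|Xg\|\le\|X\|_F+C\sqrt u\|X\|$, and $|\langle w,g'\rangle|\le C\sqrt u$. These bounds give the claim.

(b) We have
$$\mathbb E\alpha^2=\frac{\frac12\|X+X^T\|_F^2+(\operatorname{tr}X)^2}{N(N+2)}\in[\tfrac13,6],\qquad\mathbb E(\alpha^2+\alpha'^2)=N .$$
Thus $\mathbb E\langle w,Yv\rangle^2\ge c$. Part (a) and the bound $|\langle w,Yv\rangle|\le N$ give $\mathbb E\langle w,Yv\rangle^4\le C$. Hölder's inequality concludes.

(c) Write $y=y_1v+y_\perp$ with $y_\perp\perp v$, and let $D=(X_0+X_0^T)/(2N)$. Then $\operatorname{tr}D=0$, $\frac15\le\|D\|_F^2\le1$ and $\|D\|\le2/\ell$. Let $\mathbb Q$ be the law under which $g$ has covariance $I+y_1D/\|D\|_F^2$ and $g'$ has mean $y_\perp$. This covariance is within $o(1)$ of $I$ in operator norm, and $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\|y\|^2\le CB^2\ell$.

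Under $\mathbb Q$, the form $g^TDg$ has mean $y_1$ and bounded variance. So, with $\mathbb Q$-probability $1-o(1)$,
$$\alpha=y_1+o(\sqrt\ell),\qquad\alpha'/\|g'\|=1+o(1),\qquad\|g'-y_\perp\|_\infty\le2\sqrt\ell .$$
Here $\|Xg\|$ concentrates because $\|X\|\le\|X\|_F/\ell$. The event $E$ in (c) therefore has $\mathbb Q(E)\ge\frac12$. Now use $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\ln(1/\mathbb P(E))-\ln2$. ∎

For a fixed $v$ and any $\gamma$, the vectors in the proof of Lemma 1 satisfy
$$\|v_j\|^2=\|v_{j-1}\|^2(1+\rho g_j^2),\qquad g_j=r_j/\|v_{j-1}\|.\tag{3.2}$$
By rotation invariance, the $g_j$ are independent copies of one coordinate of $a_1$. They are sub-Gaussian with variance one.

**Lemma 3.** *Let $\gamma=\gamma_*$ and $d=\lfloor m/\ell^2\rfloor$. Let $W$ be a product of $n\le m$ distinct factors $I-\frac\gamma Na_ia_i^T$ in a fixed order, and let $v$ be a fixed unit vector. Then $e^{\rho m}\le\sqrt N$ and*
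$$\big\|\,\|Wv\|\,\big\|_{L^d}\le Ce^{\rho n/2},\qquad\big\|\,\|W\|\,\big\|_{L^d}\le C\ell\sqrt{N/m}\;e^{\rho n/2}.$$
*If $n=m$, then $\|Wv\|^2\ge\sqrt N/2$ except with negligible probability.*

*Proof.* We have $\rho m=\ell/2-2t$. Also $\mathbb E(1+\rho g_j^2)^{d/2}\le\exp(d\rho/2+Cd^2\rho^2)$ and $nd\rho^2\le1$, so (3.2) gives the first moment bound.

Split the coordinates into $\lceil N/d\rceil$ blocks of size at most $d$, with projections $P_i$. A $\frac12$-net of size $5^d$ shows that $\|WP_i\|$ has $L^d$ norm at most $Ce^{\rho n/2}$. The second moment bound follows from $\|W\|^2\le\sum_i\|WP_i\|^2$.

Finally, $\sum_{j\le m}\ln(1+\rho g_j^2)$ has mean $\ell/2-o(1)$. By Bernstein's inequality, it deviates from its mean by more than $\frac12$ with probability at most $2e^{-cm/\ell^2}$. ∎

### 3.1. Warm-up: a fixed row order

**Theorem 4.** *Assume (2.1), and run KZIHT with a fixed order and any step size $\gamma>0$ chosen independently of $A$. With probability $1-o(1)$, uniformly in $\gamma$, at least one of the following holds.*

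*(i) There is a set $S$ of size $s$ such that, for almost every $x$ supported on $S$, the iterates started at $0$ do not converge to $x$.*

*(ii) There is an $s$-sparse $x$ for which KZIHT has an attracting fixed point $z\ne x$.*

*Moreover, if $\gamma\ge\gamma_*$, or if $\gamma\le\sqrt{N/m}$ and $s\ge2$, then with probability $1-o(1)$ some $s$-sparse signal is not recovered from $x^0=0$.*

**Remark 1.** The last statement covers the classical step $\gamma=1$, the step $\gamma=N/m$ of [4], and $\gamma_*$. In the window $\sqrt{N/m}<\gamma<\gamma_*$ we disprove global convergence, but we do not show that a failing orbit can always be started at $0$.

*Proof of Theorem 4.* Write $F=F_\tau$, $M=I-F$ and $\nu=\nu(F)$, and work on $\mathcal A$. By Lemma 1 and Lemma 2(a) with $u=3\ell$, with probability $1-o(1)$,
$$\|F-tI\|_{\max}\le f:=C\ell\nu .\tag{3.3}$$

*Step 1: almost surely, (i) holds whenever some $M_{SS}$ with $|S|=s$ has spectral radius at least one.* In that case $E=\{w:M_{SS}^kw\to0\}$ is a proper subspace. Suppose that $x$ has support exactly $S$ and $x^k\to x$. Then $x^k$ eventually has support $S$, the error evolves by $M_{SS}$, and so $x^k-x\in E$.

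Fix the index sets kept by the first $k$ thresholdings. Starting from zero, $(x^k-x)_S=Jx_S$, where the entries of $J$ are polynomials in $A$. If all rows vanish on $S$, then $J=-I$. Thus $\det J$ is a nonzero real-analytic function on a connected product of spheres, and $J$ is almost surely invertible. There are countably many sequences of index sets. The recovered signals with support $S$ therefore lie in countably many proper subspaces $J^{-1}E$.

*Step 2: the case $\nu\ge\ell t$.* By Lemma 1, $F$ is balanced and $|\operatorname{tr}F|/N\le3\nu/\ell$. Let $\Phi(O)$ be the sum of the negative parts of the diagonal entries of $O^TFO$. Each such entry has mean $\operatorname{tr}F/N$, so Lemma 2(b) gives $\mathbb E\Phi\ge cN\nu$. By Cauchy–Schwarz, $\Phi$ is $2N\nu$-Lipschitz. Hence (1.1) gives $\Phi\ge cN\nu$ with probability $1-o(1)$.

By (3.3), at least $cN/\ell\ge s$ diagonal entries are then negative. Choosing $S$ among them gives $\operatorname{tr}M_{SS}>s$, and Step 1 yields (i).

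This case occurs with probability $1-o(1)$ when $\gamma\ge\gamma_*$. Indeed, let $\rho_*$ be the value of $\rho$ at $\gamma_*$, so that $\lambda:=\rho/\rho_*\ge(\gamma/\gamma_*)^2$. Then
$$\prod_j(1+\rho g_j^2)-1\ge\lambda\Big(\prod_j(1+\rho_*g_j^2)-1\Big).$$
By Lemma 3, every column of $M$ has squared norm at least $\lambda\sqrt N/3$ with high probability. Then $\nu\ge c\sigma\gamma/\gamma_*\ge c\ell^{3/2}t$, by (2.2) applied at $\gamma_*$.

*Step 3: the case $\nu<\ell t$.* We may now assume $\gamma<\gamma_*$, so (2.2) applies. By Step 1, we may also assume that every $M_{SS}$ with $|S|=s$ has spectral radius below one. Since $t\le2\sqrt m\,\nu$, we get $t^2=o(\nu)$. Since $s\ell^3t=o(1)$, we get
$$sf=o(1),\qquad(t+f)(t+sf)=o(\nu).\tag{3.4}$$

The diagonal contributes at most $N(t+f)^2=o(N^2\nu^2)$ to $\|F\|_F^2$. So $|F_{ij}|\ge\nu/2$ for some $i\ne j$. Take $S$ of size $s$ with $i\in S$ and $j\notin S$. The matrix $F_{SS}$ is invertible, so there is a vector $w$ supported on $S$ such that $F(e_j-w)$ vanishes on $S$.

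Let $a=\|w\|_\infty=|w_{i_0}|$. Then $\nu/2\le|(Fw)_i|\le(t+sf)a$. By (3.4),
$$\|F(e_j-w)\|_\infty\le t+f+sfa<a/2 .$$
Set
$$x=e_j+3a\,1_{S\setminus\{i_0\}},\qquad z=w+3a\,1_{S\setminus\{i_0\}} .$$
On $S$, the vector $z+F(x-z)$ equals $z$, whose entries have magnitude at least $a$. Off $S$, its entries have magnitude below $a/2$. Hence $z$ is a fixed point. Near $z$, thresholding keeps $S$ and the iteration has linear part $M_{SS}$, so $z$ is attracting. This proves (ii).

*Step 4: failure from zero when $\gamma\le\sqrt{N/m}$ and $s\ge2$.* Put $\mu=t/\sqrt m$. Here $-1/N\le\rho\le1/m$, and $\sum_jg_j^2\in[m/2,2m]$ except with probability $2e^{-cm}$. So (3.1) and (3.2) give $\|Fv\|\asymp\sqrt N\mu\|v\|$ for each fixed $v$. The same holds for $F^T$, which is the reversed sweep. In particular, $f\le C\ell\mu$, and $sf\le t\delta$ with $\delta=Cs\ell/\sqrt m$.

Let $P=\{1,\dots,s-1\}$ and $u=1_P$. The restriction of $Fu$ to $P^c$ has a uniformly distributed direction and norm at least $c\sqrt N\mu$. With probability $1-o(1)$, its largest magnitude, at an index $i$, is at least $c\mu$ and exceeds all the others by $N^{-3}\mu$. Change the sign of $u$ if necessary so that $a:=(Fu)_i>0$.

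Put $S=P\cup\{i\}$. Row $i$ has norm at least $c\sqrt N\mu$, so $|F_{ij}|\ge c\mu$ for some $j\notin S$. Take
$$x=u+\epsilon e_j,\qquad|\epsilon|=N^{-4},\qquad a':=\epsilon F_{ij}>0 .$$
Define $z^0=0$ and $z^{k+1}=z^k+P_SF(x-z^k)$, where $P_S$ is the coordinate projection. We show that thresholding always selects $S$. Then $x^k=z^k$ for all $k$, and coordinate $j$ is never found.

Let $q=1-t$, and write $x-z^k=q^ku+\epsilon e_j+w^k$ with $w^k$ supported on $S$. By (3.3),
$$\|w^{k+1}\|_\infty\le q\|w^k\|_\infty+t\delta\big(q^k+|\epsilon|+\|w^k\|_\infty\big).$$
By induction, $\|w^k\|_\infty\le(q+t\delta)^k-q^k+2\delta|\epsilon|$ and $\|w^k\|_\infty\le3\delta(1-q^k)$. Treating $tk\le20\ell$ and $tk>20\ell$ separately, the first bound gives $\|w^k\|_\infty\le C\delta\ell(q^k+|\epsilon|)$. Since $sf\delta\ell=o(\mu)$ by (2.1),
$$\|(F-tI)w^k\|_\infty=o(q^ka+a')\quad\text{uniformly in }k .$$
Thus $z_i^{k+1}=qz_i^k+(1+o(1))(q^ka+a')$, and so
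$$z_i^{k+1}=(1+o(1))\Big((k+1)q^ka+\frac{a'}t(1-q^{k+1})\Big).$$
On the other hand,
$$\max_{l\notin S}|(F(x-z^k))_l|\le(1+o(1))q^ka+3t|\epsilon|=o(t).$$

If $tk\le1$, then $t|\epsilon|=o(q^ka)$. If $tk>1$, we use $t|\epsilon|=o(a'/t)$, which follows from $t^2=o(\mu)$. So coordinate $i$ exceeds every coordinate outside $S$ when $k\ge1$. For $k=0$ this follows from the gap $N^{-3}\mu$. The coordinates in $P$ have magnitude at least $(1-3\delta)(1-q^{k+1})\ge t/2$, so they are kept as well. ∎

### 3.2. Random reshuffling

We now state our main result.

**Theorem 5.** *Assume (2.1), and run KZIHT with reshuffling and $\gamma=\sqrt{N\ln N/(2m)}$. There is an integer $n\le N^C$ such that, with probability $1-o(1)$, the matrix $A$ has the following property. For all $s$-sparse $x$ and $x^0$, almost surely over the permutations,*
$$\limsup_{k\to\infty}\|x^k-x\|^{1/k}\le e^{-1/(2n)} .$$
*Moreover, for each $k$, with probability at least $1-(k+1)e^{-c\ln^2N}$ over the permutations,*
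$$\|x^k-x\|\le4\cdot2^{-k/n}\|x^0-x\| .$$

**Remark 2.** One matrix works for all signals and starting points, which may depend on $A$. There is no condition on the sizes of the nonzero entries. The step size is far above $2$, so no single Kaczmarz update ever decreases the error.

**Remark 3.** The theorem concerns the number of measurements rather than speed. The exponent in $n\le N^C$ is absolute but large, and we have not optimized it or the power $s^4$.

The proof rests on the following description of a reshuffled sweep for a *fixed* matrix. It is proved in Section 4.

**Proposition 6.** *Let $\gamma=\gamma_*$. There are absolute constants $c,C,K$ such that, with probability $1-o(1)$, the following hold for all $2s$-sparse unit vectors $v$, all indices $i$ and both signs.*

*(P1) $\mathbb E_\tau\|F_\tau\|_F^2\le N^2$, and $\mathbb P_\tau(\|F_\tau\|_{\max}>C\ell\sigma)$ is negligible.*

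*(P2) $\|\bar Fv-tv\|_\infty\le t\beta$, where $\beta=e^{C\sqrt\ell}\sqrt{s/m}$.*

*(P3) $\mathbb E_\tau|(F_\tau v)_i|\ge c\sigma$, and $\mathbb P_\tau(\|F_\tau v\|_\infty>K\sigma\sqrt\ell)\le N^{-10}$.*

*(P4) $\mathbb P_\tau\big(\|F_\tau v\pm40K\sigma\sqrt\ell\,e_i\|_\infty\le K\sigma\sqrt\ell\big)\ge N^{-C}$.*

*Proof of Theorem 5.* Fix such a matrix $A$ and put $v^k=x^k-x$. By rescaling, assume $\|v^0\|=1$. Let $\kappa$ be the first $k$ with $\|v^k\|\notin(\frac12,2)$. We will find $n\le N^C$ such that, except with negligible probability,
$$\kappa\le n\quad\text{and}\quad\|v^\kappa\|\le\tfrac12 .\tag{3.5}$$
Set $\varepsilon=1/(50\sqrt s)$ and $h=2K\sigma\sqrt\ell$. For $C_0$ large, (2.1) gives
$$t\ge N^{-1/2},\qquad\frac{\sigma^2}t=\sqrt{\frac2{\ell m}},\qquad t\beta^2=o(\sigma^2),\qquad\beta+h+\ell\sigma\sqrt s=o(\varepsilon).$$

*Step 1: no coordinate error grows much.* Let $w^k=(F_{\tau_k}-tI)v^k$ for $k<\kappa$, and $w^k=0$ afterwards. Let $\mathcal E$ be the event that $\|F_{\tau_k}v^k\|_\infty\le\varepsilon$ for all $k<\min(\kappa,n)$ and
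$$\Big\|\sum_{l=k_0}^{k-1}(1-t)^{k-1-l}w^l\Big\|_\infty\le\varepsilon\qquad\text{for all }0\le k_0<k\le n .$$

For $n$ polynomial in $N$, the complement of $\mathcal E$ has negligible probability. To see this, replace $F_{\tau_l}$ by $0$ in the definition of $w^l$ whenever $\|F_{\tau_l}\|_{\max}>C\ell\sigma$. By (P1), any replacement occurs with negligible probability. The modified $w_i^l$ is bounded by $C\ell\sigma\sqrt s$. By (P1), (P2) and Cauchy–Schwarz, its conditional mean has magnitude at most $3t\beta$. The means thus contribute at most $3\beta$ to each sum. By Azuma's inequality, the martingale part exceeds $\varepsilon/2$ with probability at most
$$2\exp\Big(-\frac{c\,\varepsilon^2t}{\ell^2\sigma^2s}\Big)\le2\exp\Big(-\frac{c\sqrt m}{\ell^2s^2}\Big),$$
which is negligible. A union bound proves the assertion.

Since $x^k$ is $s$-sparse, every entry erased by thresholding in epoch $k$ has magnitude at most $\|F_{\tau_k}v^k\|_\infty$. Hence on $\mathcal E$, for $k_0\le k\le\min(\kappa,n)$,
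$$|v_i^k|\le(1-t)^{k-k_0}|v_i^{k_0}|+2\varepsilon\qquad\text{if }x_i^l\ne0\text{ for all }k_0<l<k .\tag{3.6}$$
If $x_i^l$ does vanish in between, apply (3.6) from $k_0$ to the first such time, and from the last such time to $k$. At both of these times $|v_i^l|=|x_i|$. So in all cases
$$|v_i^k|\le|v_i^{k_0}|+4\varepsilon .\tag{3.7}$$
As $v^k$ is $2s$-sparse, $\|v^k\|\le1+4\varepsilon\sqrt{2s}<2$. Thus (3.5) holds on $\mathcal E\cap\{\kappa\le n\}$.

*Step 2: a missing coordinate has a polynomial chance of being found.* Call $j$ *settled* at time $k$ if $|v_j^k|\le10\varepsilon$. Suppose that $k<\kappa$, $x_j^k=0$ and $|x_j|>10\varepsilon$. We claim that, with conditional probability at least $N^{-C_1}$, within $2N^2$ epochs either $j$ is settled or time $\kappa$ is reached.

Call an epoch *quiet* if $\|F_\tau v\|_\infty\le h$, where $v$ is the current error. Before time $\kappa$ this fails with probability at most $N^{-10}$. Consider the chain in which each permutation is drawn conditionally on being quiet. It can be coupled with the true chain for $N^2$ epochs, or until time $\kappa$, with error probability at most $N^{-8}$. By (P1)–(P3) and Cauchy–Schwarz, its steps satisfy
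$$|\mathbb E(F_\tau v)_i-tv_i|\le3t\beta,\qquad\mathbb E(F_\tau v)_i^2\ge c\sigma^2 .\tag{3.8}$$
In a quiet epoch, every entry of the iterate with magnitude above $2h$ survives thresholding and keeps its sign. We proceed in three stages.

*(a) A place in the support opens.* Call the iterate *open* if its $j$-th entry is zero and at most $s-1$ of its entries exceed $2h$ in magnitude. Suppose it is not open at time $k$. Then it has $s$ such entries, and one of them, say the $i$-th, lies outside the support of $x$. In the quiet chain the support stays unchanged until the iterate is open.

Let $\xi\in(2h,2)$ be the magnitude of the $i$-th entry and $\Delta$ its next increment. Then $|\Delta|\le h\le\xi/2$. By Taylor's formula and (3.8),
$$\mathbb E\sqrt{\xi+\Delta}-\sqrt\xi\le\frac{\mathbb E\Delta}{2\sqrt\xi}-\frac{\mathbb E\Delta^2}{16\,\xi^{3/2}}\le\xi^{-3/2}\Big(\frac{t\xi(3\beta-\xi)}2-\frac{c\sigma^2}{16}\Big)\le-c'\sigma^2 .$$
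The last step uses $t\xi(3\beta-\xi)\le9t\beta^2/4=o(\sigma^2)$. So the expected time until the iterate is open or $\kappa$ is reached is at most $C/\sigma^2=C\sqrt N$. In the true chain this happens within $N$ epochs with probability at least $\frac12$.

*(b) Coordinate $j$ takes that place.* Let $\varsigma=\operatorname{sign}x_j$. At an open iterate, (P4) shows that with probability at least $N^{-C}$,
$$\big\|F_\tau v+20h\|v\|\,\varsigma e_j\big\|_\infty\le h .$$
Before thresholding, the $j$-th entry multiplied by $\varsigma$ then lies in $[9h,41h]$. At most $s-1$ other entries exceed $3h$ in magnitude, so $j$ is kept.

*(c) Coordinate $j$ grows.* Now let $\xi$ be the $j$-th entry multiplied by $\varsigma$. Run the quiet chain until $\xi\le2h$, or $j$ is settled, or $\kappa$ is reached. The increments are at most $h=o(\varepsilon)$, so $\xi<|x_j|-10\varepsilon$ before stopping. Also $0<\xi<2$ throughout, since $|x_j|=|v_j^k|<2$.

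By (3.8), the drift of $\xi$ is at least $t(10\varepsilon-3\beta)\ge t\varepsilon$. The expected duration is therefore at most $2/(t\varepsilon)\le N$. If $\pi$ is the probability of stopping with $\xi>2h$, optional stopping gives $9h\le2h+2\pi$. Hence the true chain settles $j$ or reaches $\kappa$ within $N^2$ epochs with probability at least $3h-N^{-1}-N^{-8}\ge h$.

Multiplying the three probabilities proves the claim.

*Step 3: the error halves.* Take $n=\lceil N^{C_1+3}\rceil$ and consider the event $\mathcal E\cap\{\kappa>n\}$. If every coordinate were settled at some time up to $n$, then (3.7) would give $\|v^n\|\le14\varepsilon\sqrt{2s}<\frac12$. So some $j$ is never settled. By (3.6), $x_j^k$ then vanishes at least once in every $N$ consecutive epochs. In particular, $|x_j|>10\varepsilon$.

For each fixed $j$ with $|x_j|>10\varepsilon$, start an attempt as in Step 2 at the first zero of $x_j^k$. Start each later attempt at the first zero at least $2N^2$ epochs after the previous start. On the event above, for some $j$, at least $n/(4N^2)$ successive attempts fail. By the strong Markov property and a union bound over $j$, this has probability at most $Ne^{-N/4}$. This proves (3.5).

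*Step 4: iteration.* Restart the argument at time $\min(\kappa,n)$ and repeat. This divides time into phases of length at most $n$. Except with a negligible conditional probability $p_0$, a phase halves the error and never doubles it. A union bound over phases gives the second assertion of the theorem.

Every epoch multiplies the error by at most $2\|M_\tau\|\le2\gamma^m\le e^N$. So a phase raises $\ln\|v^k\|$ by at most $nN$. By the martingale law of large numbers, the long-run fraction of failed phases is almost surely at most $p_0$. Since $p_0nN=o(1)$ and $\ln2>\frac12$, the first assertion follows. ∎

## 4. The distribution of a reshuffled sweep

In this section $\gamma=\gamma_*$. The matrix $A$ is reused for many epochs, so estimates averaged over $A$ do not suffice. We first show that different orders give nearly orthogonal sweeps. We then deduce that sampling an order imitates sampling a rotation.

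A single sweep has $\|M_\tau\|_F^2\asymp N^{3/2}$. Almost all of this energy cancels in the average.

**Lemma 7.** $\mathbb E\|\bar M\|_F^2\le Ne^{C\sqrt\ell}$.

*Proof.* Let $Z_i=a_ia_i^T-I$. For a set $J$ of rows, let $\Pi_J$ be the product of the $Z_i$, $i\in J$, averaged over all orderings. Expanding the sweep gives
$$\bar M=\sum_J(1-\gamma/N)^{m-|J|}(-\gamma/N)^{|J|}\,\Pi_J .$$
The $Z_i$ are independent and centered, so the $\Pi_J$ are orthogonal in $L^2$.

Let $|J|=k\ge1$. Since $\Pi_J$ is linear in each $Z_i$, the value $\mathbb E\|\Pi_J\|_F^2$ depends only on the covariance of the entries of $Z_i$. We may therefore replace the $Z_i$ by independent copies $G_i$ of a centered symmetric Gaussian matrix $G$ with that covariance. For unit $w$, we have $\operatorname{Var}(w^TGw)=\operatorname{Var}(\langle a_1,w\rangle^2)\le2$. A net argument then gives $\mathbb E\|G\|^{2k}\le(CN)^k$ for $k\le N$.

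With independent random signs $\epsilon_i$, polarization gives
$$k!\,\Pi_J=\mathbb E_\epsilon\Big[\Big(\prod_{i\in J}\epsilon_i\Big)\Big(\sum_{i\in J}\epsilon_iG_i\Big)^k\Big].$$
The sum inside has the law of $\sqrt k\,G$. By Jensen's inequality, $(k!)^2\,\mathbb E\|\Pi_J\|_F^2\le k^kN(CN)^k$. As $k^k\le e^kk!$, this gives $\mathbb E\|\Pi_J\|_F^2\le N(CN)^k/k!$. Consequently,
$$\mathbb E\|\bar M\|_F^2\le N\sum_{k\ge0}\frac{m^k}{k!}\Big(\frac\gamma N\Big)^{2k}\frac{(CN)^k}{k!}\le N\sum_{k\ge0}\frac{(C\ell)^k}{(k!)^2}\le Ne^{2\sqrt{C\ell}} .\qquad∎$$

**Lemma 8.** *Let $\tau,\tau'$ be independent uniform permutations, and put $\eta=\ell^7/\sqrt m$. Except with negligible probability over $(A,\tau,\tau')$,*
$$\|F_\tau^TF_{\tau'}\|_{\max}\le\eta N\sigma^2,\qquad\|F_\tau F_{\tau'}^T\|_{\max}\le\eta N\sigma^2 .\tag{4.1}$$

*Proof.* Transposition reverses the order, so it suffices to prove the first bound. Note that $\eta N\sigma^2=\ell^7\sqrt{N/m}$. By Lemma 3, the entries of $M_\tau$ and $M_{\tau'}$ are at most $CN^{1/4}\le\sqrt{N/m}$ in magnitude, except with negligible probability. It remains to bound $f=\langle M_\tau u,M_{\tau'}v\rangle$ for basis vectors $u,v$. By Lemma 7 and rotation invariance,
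$$|\mathbb Ef|=|\mathbb E\langle\bar Mu,\bar Mv\rangle|\le e^{C\sqrt\ell}\le\sqrt{N/m}.$$

Generate the two orders by giving each row two independent uniform arrival times. Then $f$ is a function of $m$ independent triples, each consisting of a row and its two times. Let $f_i$ be the value of $f$ when row $i$ is deleted from both sweeps.

Condition on the times, put $a=a_i$, and write
$$M_\tau=U\Big(I-\frac\gamma Naa^T\Big)V,\qquad M_{\tau'}=U'\Big(I-\frac\gamma Naa^T\Big)V' .$$
The row $a$ is independent of $(U,V,U',V')$, and
$$\begin{aligned}f-f_i={}&-\frac\gamma N\langle a,Vu\rangle\langle a,U^TU'V'v\rangle-\frac\gamma N\langle a,V'v\rangle\langle a,U'^TUVu\rangle\\&+\frac{\gamma^2}{N^2}\langle a,Vu\rangle\langle a,V'v\rangle\langle Ua,U'a\rangle .\end{aligned}$$

Let $p=\lceil\ell^2\rceil$, so that $4p\le d$. The matrices $U$ and $V$ have $m-1$ factors between them, and so do $U'$ and $V'$. We use the sub-Gaussian moments of $a$, Hölder's inequality and Lemma 3. Each of the first two terms has $L^p$ norm at most
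$$C\,\frac\gamma N\cdot p\cdot\ell\sqrt{N/m}\cdot e^{\rho m}\le C\ell^4\sqrt N/m .$$
For the third, bound $|\langle Ua,U'a\rangle|$ by $\|Ua\|\|U'a\|$. Its $L^p$ norm is then at most
$$C\,\frac{\gamma^2}{N^2}\cdot p\cdot N\cdot e^{\rho m}\le C\ell^3\sqrt N/m .$$

Since $f_i$ does not depend on the $i$-th triple, the $i$-th Doob martingale difference of $f$ has $L^p$ norm at most $2\|f-f_i\|_{L^p}$. By (1.2), $\|f-\mathbb Ef\|_{L^p}\le C\ell^6\sqrt{N/m}$. Markov's inequality and a union bound over $u,v$ finish the proof. ∎

*Proof of Proposition 6.* Call $X$ *regular* if it is balanced, $c\sigma\le\nu(X)\le C\sigma$, and $\|X\|\le\|X\|_F/\ell$. By Lemmas 1 and 3 and (2.2), the event that $\mathcal A$ holds and $F_\tau$ is not regular has negligible probability.

*Properties (P1) and (P2).* Lemma 3 gives $\mathbb E\|F_\tau\|_F^2\le CN^{3/2}$. For regular matrices, Lemma 2(a) with $u=\ell^2$ bounds all entries by $C\ell\sigma$, except with negligible probability. Markov's inequality over $A$ now gives (P1).

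By Lemma 7, $\nu(\bar F)\le e^{C\sqrt\ell}/\sqrt N$ with probability $1-o(1)$. Lemmas 1 and 2(a) then give
$$\|\bar F-tI\|_{\max}\le C\ell\,\nu(\bar F)\le te^{C\sqrt\ell}/\sqrt m .$$
Since $\|v\|_1\le\sqrt{2s}$, this proves (P2).

*A comparison between orders and rotations.* By Lemma 8, Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the matrix $A$ has two further properties.

* $F_\tau$ is regular for all but a negligible fraction of the permutations $\tau$.
* There is a set $\mathcal G\subset SO(N)$, whose complement has negligible measure, such that for $O\in\mathcal G$ the matrix $AO$ satisfies (4.1) for all but a negligible fraction of the pairs $(\tau,\tau')$.

Fix such an $A$. It suffices to prove (P3) and (P4) for $AO$ with Haar probability $1-o(1)$. Let $X_\tau=F_\tau$ if $F_\tau$ is regular, and $X_\tau=0$ otherwise.

Let $v$ be a $2s$-sparse unit vector. Let $\varphi:\mathbb R^N\to\mathbb R$ be $1$-Lipschitz for $\|\cdot\|_\infty$, with $|\varphi(0)|\le1$. For $R$ polynomial in $N$ and independent uniform permutations $\tau_1,\dots,\tau_R$, set
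$$H(O)=\mathbb E_{\tau_1,\dots,\tau_R}\max_{r\le R}\varphi(O^TX_{\tau_r}Ov).$$
We claim that
$$|H(O)-H(O')|\le C\sigma\sqrt{Ns\eta}\;\|O-O'\|_F\qquad\text{for }O,O'\in\mathcal G .\tag{4.2}$$

To prove this, put $\Delta=O-O'$. Choose $X\in\{X_{\tau_1},\dots,X_{\tau_R}\}$ and $w\in\{\pm e_1,\dots,\pm e_N\}$ to maximize $\langle w,(O^TXO-O'^TXO')v\rangle$. Both are functions of the sampled permutations. Then
$$|H(O)-H(O')|\le\mathbb E\langle w,(\Delta^TXO+O'^TX\Delta)v\rangle\le\|\Delta\|_F\Big(\|\mathbb E[XOvw^T]\|_F+\|\mathbb E[X^TO'w]\|\Big).$$
Let $(\tilde X,\tilde w)$ come from an independent sample. Except with negligible probability, (4.1) holds for all $R^2$ pairs formed from the two samples, for both $AO$ and $AO'$. It then holds for the selected pair, however the selection was made. Since $\|X\|\le N$ always,
$$\|\mathbb E[XOvw^T]\|_F^2=\mathbb E\big[\langle w,\tilde w\rangle\langle XOv,\tilde XOv\rangle\big]\le3s\eta N\sigma^2,$$
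$$\|\mathbb E[X^TO'w]\|^2=\mathbb E\langle X^TO'w,\tilde X^TO'\tilde w\rangle\le2\eta N\sigma^2 .$$
This proves (4.2).

We have $|H|\le2N$. Extend $H$ from $\mathcal G$ to $SO(N)$ with the same Lipschitz constant and the same bound. This changes its mean by a negligible amount. By (1.1) and (2.1),
$$\mathbb P\big(O\in\mathcal G,\ |H(O)-\mathbb EH|>2\sigma/\ell\big)\le2\exp\Big(-\frac{c\sqrt m}{s\ell^9}\Big)\le e^{-s\ell^2}.$$
Both $H$ and $\mathbb EH$ are $N$-Lipschitz in $v$. The $2s$-sparse unit vectors have an $N^{-2}$-net of size at most $N^{8s}$. Below we use $O(N)$ pairs $(\varphi,R)$, none depending on $O$ or $v$. So, outside a set of rotations of negligible measure,
$$|H(O)-\mathbb EH|\le3\sigma/\ell\tag{4.3}$$
holds for all these pairs and all $v$ simultaneously. Call such rotations *typical*.

*Property (P3).* Take $\varphi(y)=|y_i|$ and $R=1$. Lemma 2(b) gives $\mathbb EH\ge c\sigma$, and (4.3) gives the first claim.

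Next take $\varphi(y)=\|y\|_\infty$ and $R=N^{11}$. Lemma 2(a) with $u=20\ell$ gives $\mathbb EH\le C_2\sigma\sqrt\ell$. For typical $O$, Markov's inequality shows that the maximum of the $R$ samples exceeds $4C_2\sigma\sqrt\ell$ with probability at most $\frac12$. A single sample therefore does so with probability at most $1/R$. Adding the negligible probability that $X_\tau\ne F_\tau$ gives the second claim, for any $K\ge4C_2$.

*Property (P4).* Choose $C_3$ so that $4\nu(X)\le C_3\sigma$ for all regular $X$, and set $K=4\max(C_2,C_3)$. Let $y^*=\pm40K\sigma\sqrt\ell\,e_i$ and
$$\pi(O)=\mathbb P_\tau\big(\|O^TX_\tau Ov-y^*\|_\infty\le C_3\sigma\sqrt\ell\big).$$
By Lemma 2(c), $\mathbb E\pi\ge2N^{-C_4}$ for an absolute constant $C_4$. Take $\varphi(y)=-\|y-y^*\|_\infty$ and $R=\lceil N^{C_4+1}\rceil$.

The set where $\pi\ge N^{-C_4}$ has measure at least $N^{-C_4}$, so it contains a typical rotation $O_0$. For this rotation,
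$$H(O_0)\ge-C_3\sigma\sqrt\ell-2Ne^{-N}.$$
By (4.3), every typical $O$ then satisfies $H(O)\ge-2C_3\sigma\sqrt\ell$. By Markov's inequality, with probability at least $\frac12$ one of the $R$ samples lies within $K\sigma\sqrt\ell$ of $y^*$ in $\|\cdot\|_\infty$. A single sample thus does so with probability at least $1/(2R)$. Such a sample has $X_\tau\ne0$, so $X_\tau=F_\tau$. This is (P4). ∎

## 5. Additional related work

Suryanarayanan and Rebrova [9] extend the Kaczmarz thresholding approach of [3, 4] to low-rank tensors. Cartis and Thompson [10] analyze IHT through its fixed points and their dependence on the step size, and Step 3 of the proof of Theorem 4 uses a fixed-point condition of the same kind. Zhou and Lin [11] discuss how small steps keep correct coordinates from entering the support in online IHT. Moeller et al. [12] study perturbations of IHT as a way to leave poor local minima. In our setting no noise is added, and the escape comes from the row order alone.

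Other separations between shuffling once and reshuffling are known. Safran and Shamir [13] separate their convergence rates on strongly convex problems. Wu, Yun and Sra [14] construct a dataset on which, with batch normalization, a single shuffle diverges with constant probability and reshuffling does not. For Kaczmarz iterations on isotropic Gaussian data without thresholding, De Sa et al. [15] find that a single shuffle performs better. Our results show the opposite ordering for KZIHT in the range (2.1).

Products of matrices averaged over their order were studied by Recht and Ré [16]. Lemma 7 concerns a different regime, in which every factor has norm much larger than one. The principle that typical projections of a well-spread measure look Gaussian goes back to Sudakov [17] and Diaconis and Freedman [18], and Klartag [19] proves tail lower bounds of this type. The comparison in Section 4 applies that principle to the law of a sweep, uniformly over sparse inputs and for events of polynomially small probability.

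## 6. Conclusions

For Gaussian measurements in the range (2.1), reshuffling decides whether KZIHT converges globally. A fixed order leaves an unstable signal or a spurious attractor, whatever the step size. Reshuffling with $\gamma=\sqrt{N\ln N/(2m)}$ recovers every sparse signal at a linear rate.

Our results are asymptotic and noiseless, and they rely on rotation invariance. We do not know whether $s^4e^{C\sqrt{\ln N}}$ can be lowered to $s$ times a power of $\ln N$, or whether the separation holds for Bernoulli rows. Failure from zero in the window of Remark 1 also remains open.

## References

[1] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.* 15 (2009).

[2] T. Blumensath and M. E. Davies, Iterative hard thresholding for compressed sensing, *Appl. Comput. Harmon. Anal.* 27 (2009).

[3] Z. Zhang, Y. Yu and S. Zhao, Iterative hard thresholding based on randomized Kaczmarz method, *Circuits Systems Signal Process.* 34 (2015).

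[4] H. Jeong and D. Needell, Linear convergence of reshuffling Kaczmarz methods with sparse constraints, arXiv:2304.10123.

[5] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[6] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019, Chapter 5.

[7] D. L. Burkholder, Sharp inequalities for martingales and stochastic integrals, *Astérisque* 157–158 (1988).

[8] Å. Björck and T. Elfving, Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations, *BIT* 19 (1979).

[9] S. Suryanarayanan and E. Rebrova, On trimming tensor-structured measurements and efficient low-rank tensor recovery, arXiv:2502.02843.

[10] C. Cartis and A. Thompson, A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing, arXiv:1309.5406.

[11] Z. Zhou and N. Lin, Adaptive iterative hard thresholding for online high-dimensional quantile regression, arXiv:2606.28652.

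[12] M. Moeller, O. Loffeld, J. Gall and F. Krahmer, Are good local minima wide in sparse recovery?, arXiv:1806.08296.

[13] I. Safran and O. Shamir, How good is SGD with random shuffling?, arXiv:1908.00045.

[14] D. X. Wu, C. Yun and S. Sra, On the training instability of shuffling SGD with batch normalization, arXiv:2302.12444.

[15] C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré, Stochastic optimization under power-law spectra: tight bounds and shuffling analysis, arXiv:2609.36271.

[16] B. Recht and C. Ré, Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences, COLT 2012.

[17] V. N. Sudakov, Typical distributions of linear functionals in finite-dimensional spaces of high dimension, *Dokl. Akad. Nauk SSSR* 243 (1978).

[18] P. Diaconis and D. Freedman, Asymptotics of graphical projection pursuit, *Ann. Statist.* 12 (1984).

[19] B. Klartag, Super-Gaussian directions of random vectors, in *Geometric Aspects of Functional Analysis*, Springer, 2017.
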